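\documentclass[11pt]{article}
\usepackage[colorlinks]{hyperref}
\usepackage{amsmath, amssymb, amsthm, times}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}

\def\P{\operatorname{\mathbb P}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\T{{\mathbb T}}
\def\cE{\mathcal{E}}
\def\cD{\mathcal{D}}
\def\1{\mathbf 1}

\title{Large deviations of the principal eigenvalue and symmetry breaking in Cayley random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We condition a dense random graph with a translation invariant law on an atypically large
principal eigenvalue and ask whether its eigenspaces change. Suppose that points of a torus at
sup-distance at most $\delta\le 1/4$ are joined with probability $q$. We prove that the
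eigenspaces survive upper deviations of every size if and only if $q\ge q_c(\delta)$, where $q_c$
is explicit and does not depend on the dimension. On the circle, for $1/2\le q<q_c$, we find the
exact value of the eigenvalue at which translation symmetry is first lost. Just above it, the
principal eigenvector is a cosine pattern whose amplitude follows a square root law. The same holds
for all Cayley graphons uniformly close to this one, including small-world graphons with a
sufficiently small probability of long-range edges. For the unperturbed model on the circle with
$q$ close to $q_c$, we determine all values of the eigenvalue at which symmetry is broken. The
proofs use the sharp Hardy--Littlewood--Sobolev inequality and a sharp quartic inequality for
averages over arcs. We also show that the rate function of the principal eigenvalue need not be
convex, which answers a question of Chakrabarty, Hazra, den Hollander, and Sfragara.
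\end{abstract}

\section{Introduction}

Many networks with spatial structure are modeled by $W$-random graphs \cite{LovSze06}. A graphon is
a symmetric measurable function $W:[0,1]^2\to[0,1]$. Divide $[0,1]$ into equal intervals
$I_1,\dots,I_n$ and join the nodes $i<j$ independently with probability
$n^2\int_{I_i\times I_j}W$. Write $W^n$ for the $0/1$-valued step graphon of the resulting graph.
For a graphon $V$, let $K_V$ be the integral operator on $L^2[0,1]$ with kernel $V$, and let
$\lambda_1(V)$ be its largest eigenvalue. For a Cayley graphon $W(x,y)=w(x-y)$ on a torus, such as a
ring lattice or a small-world graphon, the Fourier modes are eigenfunctions of $K_W$, and the
principal eigenfunction is constant.

The Large Deviation Principle (LDP) for $W^n$ was proved in \cite{ChaVar11} for constant $W$ and in
\cite{DupMed22} in general. Ghandehari and Medvedev \cite{GhaMed24} transferred it to the
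projection-valued spectral measure of $K_{W^n}$, in order to learn how rare events affect the
eigenvalues and the eigenspaces. In their examples the rare event is an excess of edges. The most
likely graphon is then the uniform tilt
\begin{equation}\label{tilt}
W_t=\frac{We^t}{1-W+We^t},\qquad t>0,
\end{equation}
so a Cayley graphon stays Cayley and keeps its eigenfunctions. In applications to dynamics, however,
the event of interest is often spectral, because an instability sets in when an eigenvalue crosses a
threshold. We therefore condition on $\{\lambda_1(W^n)\ge r\}$ and ask when the answer is still
\eqref{tilt}. This is a nonconvex variational problem.

For constant $W$, Lubetzky and Zhao \cite[Theorem~1.2]{LubZha15} found all $r$ for which the uniform
tilt is optimal. Borgs, Chayes, Gaudio, Petti, and Sen \cite{BCGPS} did the same for random
bipartite graphs. In both cases the uniform tilt is beaten by modifying a small set of vertices.
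For subgraph counts, the minimizers near the phase boundary have recently been described in
\cite{LIKNY}. For inhomogeneous $W$, Chakrabarty, Hazra, den Hollander, and Sfragara \cite{CHHS}
established continuity and monotonicity of the rate function, and expanded it near its endpoints
and, for $W$ of rank one, near its zero. They left its convexity open and anticipated bifurcations
of the minimizers. We know of no exact threshold for a graphon with spatial structure.

We find such thresholds, and the mechanism behind them is an instability of Turing type. Let
$\T=\R/\Z$ and $W(x,y)=q\1\{|x-y|_\infty\le\delta\}$ on $\T^d$, with $0<\delta\le1/4$. Put
\begin{equation}\label{intro-qc}
\theta=\frac{\sin 2\pi\delta}{2\pi\delta},\qquad b=\frac{1-\theta}{1+\theta},\qquad
q_c=\frac1{1+be^{1+b}} .
\end{equation}
Our first result is that, in every dimension, the uniform tilt is optimal for all upper deviations
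if and only if $q\ge q_c$. The second concerns $d=1$ and $1/2\le q<q_c$. Write $r=2\delta v$. Then
the uniform tilt is optimal up to and including the first root $v>q$ of
\begin{equation}\label{intro-onset}
(1-v)\log\frac{v(1-q)}{q(1-v)}=b .
\end{equation}
Just past this root, the principal eigenvector of the conditioned graph is approximately
$1+A\cos2\pi(x-x_0)$, with $A^2$ comparable to the distance from the root. A corresponding formula
holds for every Cayley graphon sufficiently close to $W$ in the uniform norm. For $d=1$ and $q$
slightly below $q_c$, symmetry is broken precisely between the two roots of \eqref{intro-onset}.

Equation \eqref{intro-onset} comes from a second variation. The main work is to show that no
distant competitor wins earlier, and this requires inequalities with optimal constants. As in
\cite{LubZha15}, we compare the entropy with a power function. The role played there by H\"older's
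inequality is taken here by Lieb's sharp Hardy--Littlewood--Sobolev inequality \cite{Lieb83}, which
we use through a comparison of Fourier multipliers in the manner of Beckner \cite{Beckner93}. This
gives $q_c$. To reach \eqref{intro-onset} we prove a quartic inequality with a remainder. Its
remainder is of fourth order in the first harmonic, a feature known for Sobolev inequalities
\cite{Frank22}. A deterministic analog of our problem is the optimization of the ground state
energy of a Schr\"odinger operator on a sphere, where constant potentials are optimal up to a
threshold \cite{DEL14}.

Section~\ref{sec.prelim} introduces the models and reduces the problem to an inequality for
functions of one variable. In Section~\ref{sec.critical} we study percolation on an arbitrary
connected regular graphon, relate symmetry breaking to its spectral gap, and prove that
\eqref{intro-qc} is the critical density. Section~\ref{sec.onset} locates the onset of symmetry
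breaking on the circle. In Section~\ref{sec.example} we evaluate the thresholds in examples and show
that for small $\delta$ the conditioned eigenvector can be almost orthogonal to the typical one and
the rate function is not convex. Section~\ref{sec.discuss} lists what remains open.

\section{Graphons, tilts, and symmetry}\label{sec.prelim}

\subsection{The models}

Throughout, $\|\cdot\|$ is the $L^2$ norm, $(f\otimes f)(x,y)=f(x)f(y)$, and
$\Sigma=\{f\ge0:\ \|f\|=1\}$. Graphons on $\T^d$ are carried to $[0,1]$ by a fixed
measure-preserving bijection, the obvious one if $d=1$. We consider two classes.

\begin{description}
\item[(P)] \emph{Percolation on a regular host.} Here $W=qH$, where $0<q<1$ and $H$ is a
$0/1$-valued graphon of constant degree $\int H(x,y)\,dy=\kappa>0$. We set $S=\kappa^{-1}K_H$ and
assume that
$$
\theta\doteq\sup\{\langle\chi,S\chi\rangle:\ \|\chi\|=1,\ \langle\chi,1\rangle=0\}<1 .
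$$
This means that $H$ is connected. Since $S$ is compact, $\theta\ge0$.
\item[(C)] \emph{Cayley graphons on the circle.} Here $W(x,y)=w(x-y)$, where $w:\T\to[0,1)$ is
even, measurable, and positive near $0$.
\end{description}
The \emph{ring lattice} $w=q\1_{[-\delta,\delta]}$ belongs to both classes.

Let $\Lambda_w(s)=\log(1-w+we^s)$. For $t>0$ and $f\in\Sigma$ define
$$
\Phi_t(f)=\iint\Lambda_{W(x,y)}\bigl(tf(x)f(y)\bigr)\,dxdy,\qquad
W_{t,f}=\Lambda_W'(tf\otimes f).
$$
Then $W_{t,1}$ is the tilt $W_t$ of \eqref{tilt}. In both classes it has constant degree
$r(t)=\lambda_1(W_t)=\partial_t\Phi_t(1)$, and $r'(t)>0$. We call the numbers $r(t)$, $t>0$,
\emph{levels}. They fill the open interval between the typical eigenvalue $r(0)=\lambda_1(W)$ and
the largest possible one, $\lambda_1(\1_{W>0})$.

\subsection{Large deviations}

Let $R(v\Vert w)=v\log\frac vw+(1-v)\log\frac{1-v}{1-w}$ and $\Upsilon(V,W)=\iint R(V\Vert W)$. Denote
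the cut distance by $\delta_\Box$. We use the LDP in its undirected form.

\begin{thm}[{\cite[Theorem 4.1]{DupMed22}; see also \cite[\S4]{GhaMed24}}]\label{thm.ldp}
If $O$ is an open and $F$ a closed set of graphons with respect to $\delta_\Box$, then
\begin{align*}
\liminf_{n\to\infty}\frac2{n^2}\log\P(W^n\in O)&\ge-\inf_{V\in O}\Upsilon(V,W),\\
\limsup_{n\to\infty}\frac2{n^2}\log\P(W^n\in F)&\le-\inf_{V\in F}\Upsilon(V,W).
\end{align*}
\end{thm}

The function $\lambda_1$ is $\delta_\Box$-continuous \cite[Lemma 3.6]{LubZha15}. It follows that at
every level
\begin{equation}\label{psi}
\lim_{n\to\infty}\frac2{n^2}\log\P\bigl(\lambda_1(W^n)\ge r\bigr)=-\psi(r),\qquad
\psi(r)\doteq\inf_{\lambda_1(V)\ge r}\Upsilon(V,W).
\end{equation}
Indeed, let $\lambda_1(V)=r$ and $\Upsilon(V,W)<\infty$. The graphon
$V_\varepsilon=V+\varepsilon W(1-V)$ is connected and exceeds $V$ on a set of positive measure. So
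$\lambda_1(V_\varepsilon)>r$ by the Perron--Frobenius theorem, while
$\limsup_{\varepsilon\to0}\Upsilon(V_\varepsilon,W)\le\Upsilon(V,W)$ by convexity. Hence the infima
over $\{\lambda_1>r\}$ and $\{\lambda_1\ge r\}$ agree.

Let $f^n\in\Sigma$ be a principal eigenfunction of $K_{W^n}$. The next bound keeps track of the
labels of the vertices.

\begin{lem}\label{lem.net}
For all $r,t>0$ and $B\subset\Sigma$,
$$
\limsup_{n\to\infty}\frac2{n^2}\log\P\bigl(\lambda_1(W^n)\ge r,\ f^n\in B\bigr)\le-tr+\sup_B\Phi_t .
$$
\end{lem}
\begin{proof}
The elements of $B$ that are constant on each $I_i$ contain an $\varepsilon$-net of cardinality at
most $(1+2/\varepsilon)^n$. On the event in question, some $f$ in the net satisfies
$\langle f,K_{W^n}f\rangle\ge r-2\varepsilon$. Let $\overline W{}^n$ be the average of $W$ over the
cells $I_i\times I_j$. By the exponential Chebyshev inequality, for a fixed $f$ this has probability
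at most
$$
\exp\Bigl\{-\frac{n^2}2\Bigl(t(r-2\varepsilon)-\iint\Lambda_{\overline W{}^n}(tf\otimes f)\Bigr)\Bigr\}.
$$
For $s\ge0$ and $M>0$ we have
$|\Lambda_w(s)-\Lambda_{w'}(s)|\le\min\{s,e^s|w-w'|\}\le e^M|w-w'|+s^2/M$. So the integral is at most
$\Phi_t(f)+e^M\|\overline W{}^n-W\|_{L^1}+t^2/M$. Let $n\to\infty$, then $M\to\infty$ and
$\varepsilon\to0$.
\end{proof}

\subsection{Symmetric and broken levels}

The cost of the uniform tilt at the level $r=r(t)$ is
$$
\psi_0(r)\doteq\Upsilon(W_t,W)=tr-\Phi_t(1)\ge\psi(r).
$$

\begin{df}
The level $r=r(t)$ is \emph{symmetric} if $\psi(r)=\psi_0(r)$ and, conditionally on
$\lambda_1(W^n)\ge r$, both $\delta_\Box(W^n,W_t)$ and $\|f^n-1\|$ tend to $0$ in probability. It is
\emph{broken} if $\psi(r)<\psi_0(r)$ and, for some $c>0$, the conditional probability of
$\|f^n-1\|\ge c$ tends to $1$.
\end{df}

At a symmetric level, the conditioned spectral measure converges to that of $K_{W_t}$ in the sense
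of \cite[Theorem 3.2]{GhaMed24}. In class (P), $W_t$ is a multiple of $W$, so the limiting
eigenspaces are those of $K_W$. In class (C), they are spanned by Fourier modes. At a broken level,
the principal eigenspace changes.

For a bounded $\chi$ with $\|\chi\|=1$ and $\langle\chi,1\rangle=0$, let
\begin{equation}\label{G}
G(t,\chi)=\frac12\iint W_t\Bigl\{t(1-W_t)\bigl(\chi(x)+\chi(y)\bigr)^2
-\bigl(\chi(x)-\chi(y)\bigr)^2\Bigr\}\,dxdy .
\end{equation}

\begin{proposition}\label{prop.criteria}
Let $r=r(t)$.
\begin{itemize}
\item[(i)] $\psi(r)\ge tr-\sup_\Sigma\Phi_t$. The level $r$ is symmetric if
\begin{equation}\label{strict}
\sup\{\Phi_t(f):\ f\in\Sigma,\ \|f-1\|\ge\varepsilon\}<\Phi_t(1)\qquad\text{for all }\varepsilon>0 .
\end{equation}
\item[(ii)] As $a\to0$,
\begin{equation}\label{trial}
\psi(r)\le\psi_0(r)-tG(t,\chi)a^2+O(|a|^3),
\end{equation}
locally uniformly in $t$. In class {\rm(C)} with $\chi=\sqrt2\cos2\pi x$, the error is $O(a^4)$.
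If $G(t,\chi)>0$ for some $\chi$, then $r$ is broken.
\end{itemize}
\end{proposition}
\begin{proof}
The identity $R(v\Vert w)=sv-\Lambda_w(s)+R(v\Vert\Lambda_w'(s))$ gives
\begin{equation}\label{identity}
\Upsilon(V,W)=t\langle f,K_Vf\rangle-\Phi_t(f)+\Upsilon(V,W_{t,f}).
\end{equation}

(i) Let $\lambda_1(V)\ge r$ and let $f\in\Sigma$ be a principal eigenfunction of $K_V$. By
\eqref{identity} and Pinsker's inequality,
$$
\Upsilon(V,W)-\psi_0(r)\ge\Phi_t(1)-\Phi_t(f)+2\|V-W_{t,f}\|^2 .
$$
This proves the lower bound. Under \eqref{strict} it also shows that $\psi(r)=\psi_0(r)$, and that
along any minimizing sequence $f\to1$ and $V\to W_t$ in $L^2$. Now apply Theorem~\ref{thm.ldp} to
the closed set $\{\lambda_1\ge r,\ \delta_\Box(\cdot,W_t)\ge\varepsilon\}$, apply
Lemma~\ref{lem.net} to $B=\{\|f-1\|\ge\varepsilon\}$, and compare with \eqref{psi}.

(ii) For small $a$, the function $f_a=\sqrt{1-a^2}+a\chi$ lies in $\Sigma$, and $\Phi_s(f_a)$ is
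smooth in $(s,a)$. Since $W_s$ has constant degree,
\begin{equation}\label{second}
\Phi_s(f_a)=\Phi_s(1)+sG(s,\chi)a^2+O(|a|^3).
\end{equation}
As $r'(t)>0$, there is $s=t+O(a^2)$ with $\partial_s\Phi_s(f_a)=r$. For $V=W_{s,f_a}$ this says
$\langle f_a,K_Vf_a\rangle=r$. So $\lambda_1(V)\ge r$, and by \eqref{identity},
$$
\Upsilon(V,W)=sr-\Phi_s(f_a)=tr-\Phi_t(f_a)+O(a^4).
$$
This proves \eqref{trial}. For the cosine, translation by $1/2$ shows that $\Phi_t(f_a)$ is even in
$a$. If $G(t,\chi)>0$, then $\psi(r)<\psi_0(r)$. Since $\Phi_t$ is continuous on $\Sigma$,
Lemma~\ref{lem.net} applied to a small ball around $1$ shows that $r$ is broken.
\end{proof}

\section{The critical density}\label{sec.critical}

In this section $W=qH$ is in class (P). Define $b$ and $q_c$ from $\theta$ as in \eqref{intro-qc},
and put
$$
v=v(t)=\Lambda_q'(t)=\frac{qe^t}{1-q+qe^t},\qquad y=y(t)=t\bigl(1-v(t)\bigr).
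$$
Thus $W_t=vH$, $r(t)=\kappa v$, and $\psi_0(r(t))=\kappa R(v\Vert q)$. Since $y'=(1-v)(1-tv)$, the
function $y$ increases up to the point $t_*$ where $t_*v(t_*)=1$, and then decreases to $0$. Its
maximum $y_*=t_*-1$ satisfies $y_*e^{1+y_*}=(1-q)/q$. Hence $y_*\le b$ if and only if $q\ge q_c$. For
$q<q_c$, the equation $y(t)=b$, which is \eqref{intro-onset}, has two simple roots $t_-<t_*<t_+$.

\begin{df}
The host $H$ is \emph{hypercontractive} if
\begin{equation}\label{hyper}
\langle u,Su\rangle\le\|u\|_{L^{1+\theta}}^2\qquad\text{for all nonnegative }u\in L^{1+\theta}.
\end{equation}
\end{df}

\begin{thm}\label{thm.host}
Let $W=qH$ be in class {\rm(P)}.
\begin{itemize}
\item[(i)] If $q<q_c$, the levels $r(t)$ with $t_-<t<t_+$ are broken. In particular, broken levels
exist whenever $(1-q)/q\ge8(1-\theta)$.
\item[(ii)] If $(1-q)/q<(1-\theta)/8$, every level is symmetric.
\item[(iii)] If $H$ is hypercontractive, then every level is symmetric if and only if $q\ge q_c$.
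\end{itemize}
\end{thm}

Thus the spectral gap of any host determines, up to an absolute factor, the odds $(1-q)/q$ at which
symmetry breaking becomes possible. For geometric hosts it determines them exactly.

\begin{thm}\label{thm.torus}
The following hosts on $\T^d$, $d\ge1$, are hypercontractive:
\begin{itemize}
\item[(i)] $H(x,y)=\1\{|x-y|_\infty\le\delta\}$ with $0<\delta\le1/4$, for which
$\theta=\sin(2\pi\delta)/(2\pi\delta)$;
\item[(ii)] $H(x,y)=\1\{|x-y|_2\le\delta\}$ with $\delta$ sufficiently small, depending on $d$.
\end{itemize}
For these hosts, every level is symmetric if and only if $q\ge q_c$.
\end{thm}

Write $[F]=\kappa^{-1}\iint HF$ for the average of $F$ over the edges of the host. For $f\in\Sigma$,
\begin{equation}\label{gap}
\cE(f)\doteq[1-f\otimes f]=1-\langle f,Sf\rangle\ge(1-\theta)\bigl(1-\langle f,1\rangle^2\bigr)
\ge\frac{1-\theta}2\|f-1\|^2 .
\end{equation}
With $N(u)=\Lambda_q(tu)-\Lambda_q(t)-tv(u-1)$ we have
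\begin{equation}\label{split}
\kappa^{-1}\bigl(\Phi_t(f)-\Phi_t(1)\bigr)=-tv\,\cE(f)+[N(f\otimes f)] .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm.host}]
(i) We have $G(t,\chi)=\kappa v\{y(1+\vartheta)-(1-\vartheta)\}$ with
$\vartheta=\langle\chi,S\chi\rangle$. If $y>b$, this is positive for a bounded $\chi$ with
$\vartheta$ close to $\theta$, and Proposition~\ref{prop.criteria} applies. The last assertion follows
from $be^{1+b}\le e^2(1-\theta)$.

(ii) Let $\rho=(1-q)/q$. Since $1/v(s)=1+\rho e^{-s}$, for $u>0$ we get
$$
|N'(u)|=t|v(tu)-v(t)|\le tv\rho\,|e^{-t}-e^{-tu}|\le tv\rho\bigl(1-\min\{u,1/u\}\bigr)
\le2tv\rho\,|1-u^{-1/2}| .
$$
The second inequality uses the concavity of $1-e^{-s}$. Hence $N(u)\le2tv\rho(\sqrt u-1)^2$. The
geometric mean of two numbers lies between them, so $[(\sqrt{f\otimes f}-1)^2]\le2\|f-1\|^2$. By
\eqref{gap}, the right side of \eqref{split} is at most $tv\{4\rho-(1-\theta)/2\}\|f-1\|^2$, and
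\eqref{strict} follows.

(iii) Let $g(s)=s^{-b}v(s)$, so that $sg'(s)/g(s)=y(s)-b$. If $q\ge q_c$, then $g$ is strictly
decreasing. In view of (i), it suffices to prove that for a hypercontractive host and any $q$,
\eqref{strict} holds whenever
\begin{equation}\label{crossing}
g(s)>g(t)\ \text{ for }s<t,\qquad g(s)<g(t)\ \text{ for }s>t .
\end{equation}
Define
\begin{equation}\label{omega}
\omega(u)=tv\,\frac{u^{1+b}-1}{1+b}-\Lambda_q(tu)+\Lambda_q(t),\qquad
\omega'(u)=t(tu)^b\bigl(g(t)-g(tu)\bigr).
\end{equation}
By \eqref{crossing}, $\omega>0$ on $[0,\infty)\setminus\{1\}$, and $\omega(u)/u\to\infty$ as
$u\to\infty$. So for each $\varepsilon>0$ there is $C_\varepsilon$ with
$|u-1|\le\varepsilon+C_\varepsilon\omega(u)$. Next,
\begin{equation}\label{deficit}
\kappa^{-1}\bigl(\Phi_t(1)-\Phi_t(f)\bigr)
=\frac{tv}{1+b}\bigl(1-\langle f^{1+b},Sf^{1+b}\rangle\bigr)+[\omega(f\otimes f)] .
\end{equation}
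The first term on the right is nonnegative by \eqref{hyper}, because $(1+b)(1+\theta)=2$. The second
is at least $(\cE(f)-\varepsilon)/C_\varepsilon$. Together with \eqref{gap}, this gives
\eqref{strict}.
\end{proof}

For Theorem~\ref{thm.torus} we need the sharp Hardy--Littlewood--Sobolev inequality on the circle
\cite{Lieb83,Beckner93}. Let $0<\theta<1$ and $b=(1-\theta)/(1+\theta)$, and let $T$ be convolution on
$\T$ with the probability density proportional to $|\sin\pi x|^{b-1}$. Then $T$ has norm one from
$L^{1+\theta}$ to the dual space $L^{1+1/\theta}$. Its Fourier multipliers are $\gamma_0=1$ and
$$
\gamma_{\pm k}=\prod_{j=0}^{k-1}\frac{2j+1-b}{2j+1+b},\qquad k\ge1 .
$$
In particular $\gamma_1=\theta$. By Minkowski's integral inequality, $T^{\otimes d}$ also has norm
one, so
\begin{equation}\label{hls}
\sum_{k\in\Z^d}\gamma_{k_1}\cdots\gamma_{k_d}\,|\hat u_k|^2\le\|u\|^2_{L^{1+\theta}},\qquad
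u\in L^2(\T^d).
\end{equation}
Convexity of $\operatorname{artanh}$ on $[0,1)$ shows that the $j$th factor of $\gamma_k$ is at least
$\theta^{1/(2j+1)}$. Since $1/(2j+1)\le\frac12\log(1+1/j)$ for $j\ge1$, we obtain
\begin{equation}\label{gamma}
\gamma_k\ge\theta^{1+\frac12\log k}\ge\theta^k,\qquad k\ge1,
\end{equation}
and the last inequality is strict for $k\ge2$.

From now on $\varphi=2\pi\delta$. The multipliers of averaging over $[-\delta,\delta]$ are
$\theta_k=\sin(k\varphi)/(k\varphi)$, with $\theta_0=1$.

\begin{lem}\label{lem.multipliers}
If $0<\delta\le1/4$ and $\theta=\theta_1$, then $\sup_{k\ge2}|\theta_k|/\gamma_k<1$.
\end{lem}

We deduce the theorem from the lemma and prove the lemma afterwards.

\begin{proof}[Proof of Theorem~\ref{thm.torus}]
It suffices to show that each multiplier of $S$ is at most $\gamma_{k_1}\cdots\gamma_{k_d}$, where
$\theta$ is taken to be the multiplier at $k=(1,0,\dots,0)$. This identifies $\theta$ as the largest
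nontrivial multiplier, and \eqref{hyper} follows from \eqref{hls} and the density of $L^2$ in
$L^{1+\theta}$.

In case (i), the multipliers are $\theta_{k_1}\cdots\theta_{k_d}$ and Lemma~\ref{lem.multipliers}
applies. In case (ii), they are $\Omega(|k|\varphi)$, where $\Omega(x)=\prod_m(1-x^2/j_m^2)$ is the
normalized Fourier transform of the unit ball and $1<j_1<j_2<\dots$ are the positive zeros of the
Bessel function $J_{d/2}$. If $|k|\varphi\le j_1$, Bernoulli's inequality and \eqref{gamma} give
$\Omega(|k|\varphi)\le\theta^{|k|^2}\le\prod_i\gamma_{k_i}$. If $x=|k|\varphi>j_1$, then
$|\Omega(x)|\le x^{-c}$ for some $c=c(d)>0$, because $|\Omega|<1$ away from $0$ and $\Omega$ decays
polynomially. On the other hand, $\log(1/\theta)=O(\varphi^2)$, so for small $\varphi$
$$
\prod_i\gamma_{k_i}\ge\theta^{d(1+\frac12\log(x/\varphi))}\ge x^{-c}\qquad\text{for all }x>j_1 .\qedhere
$$
\end{proof}

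\begin{proof}[Proof of Lemma~\ref{lem.multipliers}]
The function $\log(\sin x/x)$ is concave on $[0,\pi)$ and vanishes at $0$. For the finitely many
$k\ge2$ with $k\varphi\le\pi$, this gives $0\le\theta_k\le\theta^k<\gamma_k$. With
$\sigma=2\varphi/\pi\in(0,1]$, it also gives $\log(1/\theta)\le\sigma\log(\pi/2)\le\sigma/2$. If
$x=k\varphi>\pi$, then $k\le x/\sigma$, and by \eqref{gamma},
$$
\log\frac1{\gamma_k}\le\frac\sigma2\Bigl(1+\frac12\log\frac1\sigma+\frac12\log x\Bigr)
\le\frac12+\frac14\log x .
$$
Since $|\theta_k|\le1/x$, we get $|\theta_k|/\gamma_k\le e^{1/2}\pi^{-3/4}<0.7$.
\end{proof}

\section{The onset of symmetry breaking}\label{sec.onset}

In this section we work on the circle. Fix $0<\delta\le1/4$, and let $H$, $\kappa=2\delta$, $S$,
$\theta$, $b$, and $q_c$ refer to the ring lattice of range $\delta$. Note that $q_c>1/2$, because
$b\le(\pi-2)/(\pi+2)$. For a graphon of class (C), put $w_t=\Lambda_w'(t)$. The second variation
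\eqref{G} along the first harmonic is
\begin{equation}\label{Gw}
G_w(t)=\int_\T w_t(z)\Bigl\{t\bigl(1-w_t(z)\bigr)(1+\cos2\pi z)-(1-\cos2\pi z)\Bigr\}\,dz .
\end{equation}
For the ring lattice, $G_w(t)=\kappa v(1-\theta)(y/b-1)$, and its first zero is $t_-$.

\begin{thm}\label{thm.onset}
Let $0<\delta\le1/4$ and $1/2\le q<q_c$. There is $\eta>0$ such that the following holds for every
graphon of class {\rm(C)} with $\|w-q\1_{[-\delta,\delta]}\|_{L^\infty}\le\eta$. The function $G_w$
has a smallest positive zero $t_w$. With $r_w=r(t_w)$,
\begin{itemize}
\item[(i)] every level $r\le r_w$ is symmetric;
\item[(ii)] there are $C,\varepsilon>0$ such that every level $r\in(r_w,r_w+\varepsilon)$ is broken and
$$
C^{-1}(r-r_w)^2\le\psi_0(r)-\psi(r)\le C(r-r_w)^2 .
$$
For such $r$, conditionally on $\lambda_1(W^n)\ge r$, with probability tending to one there are
$A>0$ and $x_0\in\T$ with
$$
\bigl\|f^n-1-A\cos2\pi(\cdot-x_0)\bigr\|\le C(r-r_w),\qquad C^{-1}\le\frac{A^2}{r-r_w}\le C .
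$$
\end{itemize}
\end{thm}

In particular, $\psi$ is not analytic at $r_w$. Near the critical density we can classify all levels.

\begin{thm}\label{thm.diagram}
Let $0<\delta\le1/4$. There is $q_0<q_c$ such that for the ring lattice with $q_0<q<q_c$, the level
$r(t)$ is broken for $t_-<t<t_+$ and symmetric for all other $t>0$.
\end{thm}

For $f\in\Sigma$, measure the first harmonic and the higher harmonics by
$$
a^2=2|\hat f_1|^2,\qquad\beta^2=\sum_{|k|\ge2}|\hat f_k|^2,\qquad\cD(f)=a^4+\beta^2 ,
$$
with $a,\beta\ge0$. Then $\|f-1\|^2\le2(a^2+\beta^2)$, and so $\|f-1\|^4\le8\cD(f)$.

\begin{df}
The pair $(w,t)$ is \emph{coercive} with constant $c>0$ if
\begin{equation}\label{coercive}
\Phi_t(f)-\Phi_t(1)\le tG_w(t)\,a^2-c\,\cD(f)\qquad\text{for all }f\in\Sigma .
\end{equation}
\end{df}

For a coercive pair, Proposition~\ref{prop.criteria} shows that $r(t)$ is symmetric if $G_w(t)\le0$
and broken if $G_w(t)>0$. The two theorems rest on the following lemmas.

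\begin{lem}\label{lem.coercive}
The pair $(q\1_{[-\delta,\delta]},t)$ is coercive in each of the following cases:
\begin{itemize}
\item[(i)] $1/2\le q<q_c$ and $0<t\le t_-$;
\item[(ii)] $q=q_c$ and $t=t_*$.
\end{itemize}
\end{lem}

\begin{lem}\label{lem.open}
If $(w,t)$ is coercive with constant $c$ and $\|\tilde w-w\|_{L^\infty}+|\tilde t-t|$ is sufficiently
small, then $(\tilde w,\tilde t)$ is coercive with constant $c/2$.
\end{lem}

The key to Lemma~\ref{lem.coercive}(i) is the next inequality. The functions
$\sqrt{1-a^2}+\sqrt2\,a\cos2\pi x$ with $a\to0$ show that the constant in front of $\cE$ is optimal.

\begin{lem}\label{lem.quartic}
For $0<\delta\le1/4$ and all $f\in\Sigma$,
\begin{equation}\label{quartic}
\langle f^2,Sf^2\rangle-1\le\frac{4\theta}{1-\theta}\,\cE(f)-\frac\theta{10}\,\cD(f).
\end{equation}
\end{lem}

We prove the theorems first and then the three lemmas.

\subsection{Proofs of the theorems}

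\begin{proof}[Proof of Theorem~\ref{thm.onset}]
Take $\eta\le1/4$, so that $W_t\ge H/4$. Since $\Lambda_w''\le1/4$,
\begin{align*}
\Phi_t(f)-\Phi_t(1)&\le-\frac t2\iint W_t\bigl(f(x)-f(y)\bigr)^2\,dxdy+\frac{t^2}8\|f\otimes f-1\|^2\\
&\le-\frac t4\bigl(\kappa(1-\theta)-t\bigr)\bigl(1-\hat f_0^2\bigr).
\end{align*}
So $r(t)$ is symmetric for $t\le t_0\doteq\frac12\min\{\kappa(1-\theta),t_-\}$.

By Lemmas~\ref{lem.coercive}(i) and \ref{lem.open} and the compactness of $[t_0,t_-]$, there are
$c,\eta>0$ and $t_1\in(t_-,t_*)$ such that $(w,t)$ is coercive with constant $c$ for all admissible
$w$ and all $t\in[t_0,t_1]$. The function $G_w$ depends continuously on $w$ in $C^1[0,t_1]$. So, for
small $\eta$, it has exactly one zero $t_w$ in $[0,t_1]$. This zero lies in $(t_0,t_1)$ and is simple,
and $G_w<0$ to its left. This proves (i), and shows that $r(t)$ is broken for $t_w<t\le t_1$.

Let $t>t_w$ be close to $t_w$, and put $r=r(t)$ and $\mu=tG_w(t)$. Then $\mu$ is comparable to
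$r-r_w$. Taking $a^2$ to be a small multiple of $\mu$ in \eqref{trial} gives
$\psi_0(r)-\psi(r)\ge c_1\mu^2$ with $c_1>0$. Proposition~\ref{prop.criteria}(i) and
\eqref{coercive} give $\psi_0(r)-\psi(r)\le\mu^2/(4c)$. Apply Lemma~\ref{lem.net} to
$B=\{f:\ \Phi_t(f)-\Phi_t(1)\le c_1\mu^2/2\}$. With conditional probability tending to one,
$f^n\notin B$. By \eqref{coercive}, the harmonics of $f^n$ then satisfy
$$
\mu a^2-ca^4-c\beta^2>c_1\mu^2/2 .
$$
Hence $c_1\mu/2\le a^2\le\mu/c$ and $\beta\le\mu/(2c)$. Since $1-\hat f_0\le a^2+\beta^2$, assertion
(ii) follows with $A=\sqrt2\,a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.diagram}]
Take $q_0\ge1/2$. By Theorems~\ref{thm.host}(i) and \ref{thm.onset}(i), only $t\ge t_+$ remains. Let
$\tau$ be the value of $t_*$ at $q=q_c$. Then $t_\pm\to\tau$ as $q\uparrow q_c$. By
Lemmas~\ref{lem.coercive}(ii) and \ref{lem.open}, there is $\varepsilon>0$ such that
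$(q\1_{[-\delta,\delta]},t)$ is coercive for $|q-q_c|\le\varepsilon$ and $|t-\tau|\le\varepsilon$. For
$q$ close to $q_c$, the levels with $t_+\le t\le\tau+\varepsilon$ are therefore symmetric.

At $q=q_c$, the function $g$ is strictly decreasing. By continuity, $g(\tau+\varepsilon)<g(t_-)$ for
$q$ close to $q_c$. The minimum of $g$ on $(0,t_+]$ is $g(t_-)$, and $g$ strictly decreases on
$[t_+,\infty)$. So \eqref{crossing} holds for all $t\ge\tau+\varepsilon$, and these levels are
symmetric as well.
\end{proof}

\subsection{The quartic inequality}

\begin{proof}[Proof of Lemma~\ref{lem.quartic}]
Put $u=f^2$ and
$$
E=\frac{\cE(f)}{1-\theta}=\sum_k\frac{1-\theta_k}{1-\theta}|\hat f_k|^2,\qquad
M=\sum_{k\ne0}m_k|\hat u_k|^2,\qquad m_k=\frac{\cos^2(k\varphi/2)}{k^2\cos^2(\varphi/2)} .
$$
We shall prove that
\begin{equation}\label{two}
\langle u,Su\rangle-1\le2\theta\sqrt{EM}\qquad\text{and}\qquad M\le4E-\tfrac15\cD(f).
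\end{equation}
Since $2\sqrt{EM}\le2E+M/2$, this gives \eqref{quartic}.

\emph{Step 1: the multipliers.} We claim that
\begin{equation}\label{mult}
\frac{1-\theta_k}{1-\theta}\ge\frac{1-\cos k\varphi}{1-\cos\varphi}\quad(k\ge1),\qquad
\frac{1-\theta_k}{1-\theta}\ge2\quad(k\ge2).
\end{equation}
Let $h(x)=(1-\cos x)/(1-\sin x/x)$. On $(0,2\pi)$,
$$
\frac1{h(x)}=\int_0^1\frac{\sin^2(sx/2)}{\sin^2(x/2)}\,ds
$$
is increasing, because $z\cot z$ decreases on $(0,\pi)$. For $x\ge2\pi$ we have
$h(x)\le2/(1-1/(2\pi))<h(\pi/2)$. So $h(k\varphi)\le h(\varphi)$, which is the first claim.

The second claim says $\theta_k\le2\theta-1$. If $k\varphi>\pi$, then
$\theta_k\le1/(2\pi)<4/\pi-1\le2\theta-1$. Otherwise $\theta_k\le\theta_2$. The function
$\varphi(2\theta-1-\theta_2)=2\sin\varphi-\varphi-\frac12\sin2\varphi$ vanishes at $0$ and has
derivative $2\cos\varphi(1-\cos\varphi)\ge0$, so $\theta_2\le2\theta-1$.

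\emph{Step 2: the first inequality in \eqref{two}.} Let $U$ be the periodic primitive of $2\pi(u-1)$
with mean zero. Let a subscript $\delta$ denote translation, $f_\delta(x)=f(x+\delta)$, and set
$Z=U+U_\delta$. Then
$$
\int(u-u_\delta)Z=\int u\,(U_\delta-U_{-\delta})=2\varphi\bigl(\langle u,Su\rangle-1\bigr).
$$
Since $Z'=2\pi(u+u_\delta-2)$ and $\int Z'Z^2=0$, we have the exact cancellation
$\int(u+u_\delta)Z^2=2\|Z\|^2$. Hence $\|(f+f_\delta)Z\|\le2\|Z\|$. Factoring $u-u_\delta$ and using
the Cauchy--Schwarz inequality, we obtain
$$
\varphi\bigl(\langle u,Su\rangle-1\bigr)\le\|f-f_\delta\|\,\|Z\| .
$$
By Parseval's identity and \eqref{mult}, $\|Z\|^2=4\cos^2(\varphi/2)M$ and
$\|f-f_\delta\|^2\le4\sin^2(\varphi/2)E$. So the right side is at most $2\sin\varphi\,\sqrt{EM}$, as
required.

\emph{Step 3: the second inequality in \eqref{two}.} Let $e=a^2+\beta^2=1-\hat f_0^2$. After a
translation, $\hat u_1=s\in[0,1)$. By the Cauchy--Schwarz inequality,
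$$
\hat f_0^2\le\int u(x)(1-s\cos2\pi x)\,dx\int\frac{dx}{1-s\cos2\pi x}=\sqrt{1-s^2}.
$$
So the terms $k=\pm1$ contribute $2s^2\le4e-2e^2$ to $M$.

For the other terms, note that $m_2\le1/4$ and $m_k\le2/k^2<1/4$ for $k\ge3$. Moreover, for
$\varphi\le\pi/2$,
$$
\sum_{k\ge1}\frac{\cos^2(k\varphi/2)}{k^2}=\frac{\pi^2}6-\frac{\pi\varphi}4+\frac{\varphi^2}8
\le\frac{\pi^2}6\Bigl(1-\frac\varphi\pi\Bigr)\le\frac{\pi^2}6\cos^2\frac\varphi2 .
$$
Thus $\sum_{|k|\ge2}m_k\le\pi^2/3-2<1.3$. Expanding $u=(\hat f_0+(f-\hat f_0))^2$ gives
$|\hat u_k|\le2|\hat f_k|+e$ for $k\ne0$. By the triangle and Cauchy--Schwarz inequalities,
$$
\sum_{|k|\ge2}m_k|\hat u_k|^2\le\bigl(\beta+\sqrt{1.3}\,e\bigr)^2
\le\Bigl(\frac14+\frac{1.3}2\Bigr)(4\beta^2+2e^2)=3.6\beta^2+1.8e^2 .
$$
Altogether $M\le4a^2+7.6\beta^2-0.2e^2$. By \eqref{mult}, $E\ge a^2+2\beta^2$. Therefore
$M\le4E-0.4\beta^2-0.2a^4$.
\end{proof}

\subsection{Coercivity}

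\begin{proof}[Proof of Lemma~\ref{lem.coercive}]
(i) Let $s=t(2v-1)$. Since $q\ge1/2$, $s$ is nonnegative and increasing in $t$. Hence
$$
0\le s\le t_-v(t_-)-y(t_-)<1-b ,
$$
and $\nu\doteq s/(1-b)$ lies in $[0,1)$. The derivative of $\log\Lambda_q''$ is $1-2v$, which is
decreasing. So for $u>0$,
$$
\frac{\Lambda_q''(tu)}{\Lambda_q''(t)}\le e^{-s(u-1)}\le u^{-s}\le\nu u^{b-1}+1-\nu .
$$
Integrating twice from $u=1$, we get
$$
N(u)\le tvy\Bigl\{\frac\nu b\Bigl(\frac{u^{1+b}-1}{1+b}-(u-1)\Bigr)+\frac{1-\nu}2(u-1)^2\Bigr\}.
$$
Put $u=f\otimes f$ and average over the edges. By Theorem~\ref{thm.torus}, $[u^{1+b}]\le1$, so the
first term in braces contributes at most $\nu\cE(f)/b$. By Lemma~\ref{lem.quartic},
$$
\tfrac12[(u-1)^2]=\tfrac12\bigl(\langle f^2,Sf^2\rangle-1\bigr)+\cE(f)
\le\frac{\cE(f)}b-\frac\theta{20}\cD(f).
$$
Thus \eqref{split} gives
$$
\Phi_t(f)-\Phi_t(1)\le\kappa tv\Bigl\{\Bigl(\frac yb-1\Bigr)\cE(f)-\frac{(1-\nu)y\theta}{20}\cD(f)\Bigr\}.
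$$
Since $y\le b$ and $\cE(f)\ge(1-\theta)a^2$, this implies \eqref{coercive}.

(ii) Now $G_w(t)=0$, and we must show that $\Delta\doteq\Phi_t(1)-\Phi_t(f)\ge c\,\cD(f)$. Both sides
are bounded on $\Sigma$, and \eqref{strict} holds by the proof of Theorem~\ref{thm.host}(iii). So we
may assume that $\varepsilon=\|f-1\|$ is small. We use the two terms of \eqref{deficit} in turn.
Constants depend only on $\delta$.

Since $y(t_*)=b$, $y'(t_*)=0$, and $y''(t_*)<0$, formula \eqref{omega} shows that $\omega$ vanishes to
exactly fourth order at $1$. Hence $\omega(u)\ge c\min\{(u-1)^4,|u-1|\}$, and H\"older's inequality
gives $[|f\otimes f-1|]\le C\Delta^{1/4}$. This bounds the $L^1$ norm of $fSf-1$, whose first Fourier
coefficient is $(1+\theta)\hat f_1+O(\varepsilon^2)$. Therefore
\begin{equation}\label{a-bound}
a\le C(\Delta^{1/4}+\varepsilon^2).
\end{equation}

Next let $u=f^{1+b}$, so that $\|u\|_{L^{1+\theta}}=1$. Set
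$$
\ell(x)=\hat u_0+2\theta\operatorname{Re}\bigl(\hat u_1e^{2\pi ix}\bigr),\qquad
Q(u)=\langle u,\ell\rangle=\hat u_0^2+2\theta|\hat u_1|^2 .
$$
By Lemma~\ref{lem.multipliers} and \eqref{hls}, $\langle u,Su\rangle\le1-c+cQ(u)$ for some $c>0$.
Hence $1-Q(u)\le C\Delta$. By \eqref{hls} again, the nonnegative quadratic form $Q$ is bounded by
$\|\cdot\|^2_{L^{1+\theta}}$. The Cauchy--Schwarz inequality for $Q$ and duality then give
$\|\ell\|_{L^{1+1/\theta}}\le1$. Also $\|u-1\|_{L^1}\le\|f^2-1\|_{L^1}\le2\varepsilon$, so
$\ell=1+O(\varepsilon)$ uniformly.

Let $\nu=\theta/(1+\theta)<1/2$ and $Y=\ell^{1/(2\nu)}$, so that $\|Y\|\le1$. The inequality of
arithmetic and geometric means yields the refined Young inequality (cf.~\cite{Aldaz08})
$$
u\ell=(f^2)^{1-2\nu}(fY)^{2\nu}\le(1-\nu)f^2+\nu Y^2-\nu(f-Y)^2 .
$$
After integration, $\nu\|f-Y\|^2\le1-Q(u)\le C\Delta$. Since
$Y=1+(\ell-1)/(2\nu)+O(\varepsilon^2)$, the higher harmonics of $Y$ have norm $O(\varepsilon^2)$. Thus
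\begin{equation}\label{b-bound}
\beta\le C(\Delta^{1/2}+\varepsilon^2).
\end{equation}
By \eqref{a-bound} and \eqref{b-bound}, $\varepsilon^2\le2(a^2+\beta^2)\le C(\Delta^{1/2}+\varepsilon^4)$.
For small $\varepsilon$, this gives $\varepsilon^2\le C\Delta^{1/2}$. Substituting back, we obtain
$a^4+\beta^2\le C\Delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.open}]
Let $F_z(u)=\Lambda_{\tilde w(z)}(\tilde tu)-\Lambda_{w(z)}(tu)$ and
$\mu=\tilde tG_{\tilde w}(\tilde t)-tG_w(t)$. Fix $\eta>0$. It suffices to show that, for
$(\tilde w,\tilde t)$ close enough to $(w,t)$,
\begin{equation}\label{goal}
\iint\bigl\{F_{x-y}(f\otimes f)-F_{x-y}(1)\bigr\}=\mu a^2+O\bigl(\eta\,\cD(f)\bigr),\qquad f\in\Sigma .
\end{equation}
All implied constants in this proof are absolute.

The function $\Lambda_w(s)$ is smooth on $[0,1]\times\R$. So for any fixed $L$ we may assume that
$F_z$ and its first four derivatives are bounded by $\eta$ on $[-L,L]$, uniformly in $z$. Also
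$|F_z'|\le t+\tilde t$ everywhere. Taking $L$ large in terms of $t$ and $\eta$, we obtain
\begin{equation}\label{taylor}
|F_z(u)-F_z(u^\circ)-F_z'(u^\circ)(u-u^\circ)|\le\eta(u-u^\circ)^2,\qquad|u^\circ|\le3,\ u\in\R .
\end{equation}

After a translation, the first harmonic of $f$ is $f_1=\sqrt2\,a\cos2\pi x$. Put
$$
f^\circ=\sqrt{1-a^2}+f_1,\qquad\zeta=f-f^\circ,\qquad u=f\otimes f,\qquad u^\circ=f^\circ\otimes f^\circ .
$$
Then $|u^\circ|\le3$, $\|\zeta\|^2\le2\beta^2$, and $\zeta$ has no first harmonic. As a function of
$a$, the integral $\iint F_{x-y}(u^\circ)$ is even, and its first four derivatives are $O(\eta)$ for
$|a|\le1/2$. So by \eqref{second}, \eqref{goal} holds with $f^\circ$ in place of $f$. For $a>1/2$ this
is trivial.

By \eqref{taylor} and $\|u-u^\circ\|=O(\beta)$, it remains to estimate
$\iint F'_{x-y}(u^\circ)(u-u^\circ)$. Write
$$
F'_{x-y}(u^\circ)=F'_{x-y}(1)+F''_{x-y}(1)\bigl(f_1(x)+f_1(y)\bigr)+O(\eta a^2).
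$$
The first term is a convolution kernel with multipliers bounded by $\eta$. Its contribution is at
most $\eta\sum_k\bigl||\hat f_k|^2-|\hat f^\circ_k|^2\bigr|=2\eta\beta^2$ in absolute value. The second
term is $O(\eta a)$. It is orthogonal to $\zeta(x)+\zeta(y)$, because $\zeta$ has no first harmonic,
and $\|u-u^\circ-\zeta(x)-\zeta(y)\|=O(a\beta+\beta^2)$. So it contributes
$O(\eta(a^2\beta+\beta^2))$. The last term contributes $O(\eta a^2\beta)$. Since
$2a^2\beta\le\cD(f)$, \eqref{goal} follows.
\end{proof}

\section{Examples}\label{sec.example}

\subsection{Ring lattices and small-world graphs}

If $\theta=0$, then \eqref{hyper} is immediate and $q_c=1/(1+e^2)\approx0.119$. This covers the
Erd\H{o}s--R\'enyi graph and agrees with \cite{LubZha15}. Geometry raises the critical density
considerably. For the ring lattice, Theorems~\ref{thm.torus} and \ref{thm.onset} give the following
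rounded values.
\begin{center}
\begin{tabular}{c|c|c|c}
$\delta$ & $q_c$ & typical $\lambda_1$ at $q=1/2$ & onset $r_w$ at $q=1/2$\\\hline
$1/4$ & $0.570$ & $0.25$ & $0.328$\\
$1/10$ & $0.914$ & $0.1$ & $0.103$
\end{tabular}
\end{center}
For fixed $q\ge1/2$ and $\delta\to0$, \eqref{intro-onset} gives $r_w/r(0)-1\sim\pi^2\delta^2/3$. So a
very small relative excess of the eigenvalue changes the principal eigenspace.

The small-world graphon has $w=q$ on $[-\delta,\delta]$ and $w=p$ elsewhere. Let $\delta\le1/4$ and
$1/2\le q<q_c$, and let $p$ be sufficiently small in terms of $q$ and $\delta$. Then
Theorem~\ref{thm.onset} applies. With $v=\Lambda_q'(t)$ and $\bar v=\Lambda_p'(t)$, the onset is
$r_w=\kappa v+(1-\kappa)\bar v$, evaluated at the first positive root $t$ of
$$
\kappa v\bigl\{t(1-v)(1+\theta)-(1-\theta)\bigr\}
+\bar v\bigl\{t(1-\bar v)(1-\kappa-\kappa\theta)-(1-\kappa+\kappa\theta)\bigr\}=0 .
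$$

\subsection{Short-range connections}

For small $\delta$ we can say more about deviations far beyond the onset. Recall that
$1-\theta\le\varphi^2/6=O(\delta^2)$.

\begin{proposition}\label{prop.narrow}
Let $0<q<1$ and $0<\delta\le1/4$.
\begin{itemize}
\item[(i)] Consider the ring lattice at the level $r=\kappa(q+s)$, where $1-\theta\le s\le(1-q)/2$.
Conditionally on $\lambda_1(W^n)\ge r$, with probability tending to one,
$$
\langle f^n,1\rangle^2\le\frac2{q(1-q)}\sqrt{\frac{1-\theta}s}\,.
$$
\item[(ii)] If $\delta$ is sufficiently small in terms of $q$, and $p\ge0$ is sufficiently small in
terms of $q$ and $\delta$, then the rate function $\psi$ of the small-world graphon is not convex on
$[r(0),\kappa]$.
\end{itemize}
\end{proposition}
\begin{proof}
For $0<\ell\le1$, let $f=\sqrt{2/\ell}\,\sin(\pi x/\ell)\1_{[0,\ell]}\in\Sigma$. Since
$1-\theta_k\le k^2(1-\theta)$,
\begin{equation}\label{sine}
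\cE(f)\le(1-\theta)/(4\ell^2).
\end{equation}

(i) Take $\ell=\frac12\sqrt{(1-\theta)/s}$. Let $V=(q+2s)H$ on $[0,\ell]^2$ and $V=W$ elsewhere. By
\eqref{sine}, $\lambda_1(V)\ge\kappa(q+2s)(1-s)\ge r$. Hence
$$
\psi(r)\le\kappa\ell\,R(q+2s\Vert q)\le\frac{4\kappa\ell s^2}{q(1-q)} .
$$
Any $V$ with $\Upsilon(V,W)<\infty$ vanishes where $H$ does. By the Cauchy--Schwarz and Pinsker
inequalities, $\|K_V1-\kappa q\|^2\le\kappa\|V-W\|^2\le\kappa\Upsilon(V,W)/2$. The left side is
$\delta_\Box$-continuous, and $\psi(r)\ge2\kappa^2s^2>0$. So by Theorem~\ref{thm.ldp}, with conditional
probability tending to one, $\|K_{W^n}1-\kappa q\|^2<\kappa\psi(r)$. The claim follows from
$$
\kappa s\langle f^n,1\rangle\le\bigl(\lambda_1(W^n)-\kappa q\bigr)\langle f^n,1\rangle
=\langle f^n,K_{W^n}1-\kappa q\rangle .
$$

(ii) Put $L=\kappa\log(1/q)$ and $r_\xi=\kappa(1-\xi(1-\theta))$ for $0\le\xi\le1$. These numbers
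exceed $r(0)$ for small $\delta$ and $p$. Filling in all edges of $H$ gives $\psi(r_0)\le L$. Filling
in those inside $[0,1/2]$ and using \eqref{sine} gives $\psi(r_1)\le L/2$. If $\psi$ were convex, we
would have
\begin{equation}\label{convex}
\psi(r_\xi)\le(1-\xi/2)L .
\end{equation}

Let $\xi>0$ be a small absolute constant. Suppose that $\lambda_1(V)\ge r_\xi$ and
$\Upsilon(V,W)\le L$. Since $R(v\Vert p)\ge v\log(1/p)-\log2$, we have $\|V(1-H)\|\to0$ as $p\to0$,
uniformly in $V$. So $\lambda_1(VH)\ge r_{2\xi}$ for small $p$. A principal eigenfunction
$f\in\Sigma$ of $K_{VH}$ then satisfies
\begin{equation}\label{energy}
\cE(f)+[(1-V)f\otimes f]\le2\xi(1-\theta).
\end{equation}
In particular, $\hat f_0^2\ge1-2\xi$ and $\|f-Sf\|^2\le2\cE(f)=O(\delta^2)$. The function
$\sin^2x/(1-\sin x/x)$ is bounded, so with absolute constants,
$$
\|Sf-\hat f_0\|^2_{L^\infty}\le\cE(f)\sum_{k\ne0}\frac{\theta_k^2}{1-\theta_k}
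\le\frac{C\,\cE(f)}{\varphi^2}\le C\xi .
$$
Choose $\xi$ so that these bounds force $Sf\ge3/4$. Then $\{f<1/2\}$ has measure $O(\delta^2)$, and
\eqref{energy} gives $[1-V]=O(\delta^2)$. By Jensen's inequality,
$\Upsilon(V,W)\ge\kappa R([V]\Vert q)=(1-o(1))L$ as $\delta\to0$. This contradicts \eqref{convex}.
\end{proof}

For $p>0$, the graphon in (ii) is bounded away from $0$ and $1$, as required in \cite{CHHS}. So the
question of convexity raised in \cite[\S1.5]{CHHS} has a negative answer. The limiting rate for
sparse Erd\H{o}s--R\'enyi graphs found in \cite{BhaGan20} is also nonconvex. There the cause is a
competition between a clique and a hub, while here it is a competition between an arc and the whole
circle.

\section{Discussion}\label{sec.discuss}

An excess of edges in a Cayley random graph moves the eigenvalues and leaves the Fourier modes in
place \cite{GhaMed24}. Our results show that an excess of the principal eigenvalue can act
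differently. Concentrating the additional edges in one region raises the eigenvalue more
efficiently, but it bends the eigenvector, and this has a price proportional to the spectral gap.
The two terms of \eqref{Gw} express this balance. In the range of parameters covered by
Theorems~\ref{thm.onset} and \ref{thm.diagram}, the balance for the first harmonic decides the
global problem.

This may matter wherever the principal eigenvector selects a pattern or serves as the lowest
frequency of a graph Fourier transform. On a short-range ring lattice, a rare network that crosses a
spectral threshold can have a principal eigenvector that is almost orthogonal to the constants
(Proposition~\ref{prop.narrow}). No reordering of the typical eigenspaces accounts for this, since
the constants are the only nonnegative eigenfunctions of $K_W$.

Several questions are not settled here. We locate the onset only on the circle and only for
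graphons close to a ring lattice with $q\ge1/2$. The constants $\eta$ and $q_0$ in
Theorems~\ref{thm.onset} and \ref{thm.diagram} are not explicit. For $q$ well below $q_c$, we have not
located the level at which symmetry is restored. Nor have we shown that the minimizer at a broken
level is unique up to translation. For small $q$, we expect the instability found here to compete
with the small-set mechanism of \cite{LubZha15}.

\end{document}
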